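# Chained Adjustment for Multiple Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $k$ treatments has its own minimal adjustment set, their joint effect can be identified by pooling the sets. But the pooled set can be $k$ times as large as any one of them. We show that this growth is unnecessary. If every treatment uses its cheapest set under one common ranking, then reweighting for one treatment at a time identifies the joint effect. This holds with latent variables and with time-varying confounding. Minimality, which suffices for pooling, does not suffice here, and we show that the property required of the ranking is essentially de Finetti's additivity axiom. Given the pooled set, the new sets can be found with quadratically many independence tests and no graph. For discrete covariates and fixed $k$, the joint effect can then be estimated at the minimax rate for a single treatment, up to a logarithmic factor.

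## 1 Introduction

Covariate adjustment identifies a causal effect only when the right covariates are used, and it estimates the effect well only when there are not too many of them. Both demands become harder to meet as treatments are added, since each treatment brings its own confounders.

The first demand is well understood when a causal graph is known. Pearl's back-door criterion [3] was extended to a necessary and sufficient criterion for multiple treatments [4, 5], and Pearl and Robins [6] treated covariates that are affected by earlier treatments. Toward the second demand, minimum cuts find a cheapest adjustment set [10, 11]. For time-varying treatments, Rotnitzky and Smucler [8] compare cumulative covariate histories, and Adenyo et al. [9] allow covariates to be dropped from these histories.

LaPlante, Triantafillou, and Perković (LTP) [1] work without a graph. Their rule R1 Combine certifies an adjustment set for each treatment using the tests of Entner, Hoyer, and Spirtes [2], reduces each set to a minimal one, and takes the union. So $k$ analyses with $m$ covariates each become one analysis with up to $km$ covariates. The union also discards information, because it no longer records which covariates sufficed for which treatment.

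We ask whether the individual *adjustments* can be combined in place of the sets. That is, if each treatment needs only $m$ covariates, can the joint effect be identified without ever conditioning on more than $m$ at a time?

Our main contribution is a positive answer (Theorem 6). We fit each propensity score in the population weighted by the earlier scores, which we call *chaining*. Chaining can fail for minimal sets, and even for sets with the fewest covariates. It succeeds whenever all treatments choose their sets by the same additive ranking, and Theorem 7 gives a converse. Earlier formulas do not achieve this bound. Joint adjustment, iterated regression, and ordinary products of propensity scores, including the reduced forms of [9], can each require at least $k-1$ covariates at once when $m=1$ (Examples 1–2).

Our tools have precedents. Refitting scores in a weighted population appears in [13, 14], our auxiliary distribution is that of a single-world intervention graph [15], and exchanging pieces of two crossing cuts goes back to Gomory and Hu [12]. To our knowledge, the guarantee that separately chosen adjustment sets can be chained is new.

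Section 2 fixes the setting. Section 3 reviews R1 Combine and shows that two natural alternatives fail. Section 4 gives our identification results, Section 5 turns to estimation, and Section 6 discusses limitations. Full proofs are in the Supplement.

## 2 Preliminaries

We use the standard notions of path, collider, and d-separation. Every node is its own ancestor and descendant.

**Causal Models.** A model consists of a causal DAG $\mathcal D$ and a density $f$ that factorizes according to it. The truncated factorization defines $f(y\mid do(\mathbf x))$. We observe covariates $\mathbf W$, finite-valued treatments $\mathbf X=\{X_1,\dots,X_k\}$, and an outcome $Y$. All other nodes are latent. We assume $f(x_i\mid \mathrm{pa}(x_i))>0$ and that every treatment is an ancestor of $Y$, which the tests of Section 3.1 certify. Faithfulness is assumed only where stated. We fix treatment values $\mathbf x$ and write $R_i=\mathbb 1(X_i=x_i)$ and $\mathbf X_{<i}=\{X_1,\dots,X_{i-1}\}$.

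**Stages.** In a *causal ordering*, no variable is an ancestor of one listed earlier. We assume causal orderings $X_1<\dots<X_k$ and
$$\mathbf W^1<\mathbf X^1<\dots<\mathbf W^\ell<\mathbf X^\ell<Y.$$
The *stages* $\mathbf X^t$ split the treatments into consecutive groups. The blocks $\mathbf W^t$ partition $\mathbf W$ and may be empty. For $X_i\in\mathbf X^t$, define

- $\mathbf P_i=\mathbf W^1\cup\dots\cup\mathbf W^t$, the past covariates,
- $\mathbf K_i=(\mathbf X^1\cup\dots\cup\mathbf X^t)\setminus\{X_i\}$, the other treatments so far, and
- $\mathbf L_i=\mathbf X^{t+1}\cup\dots\cup\mathbf X^\ell$, the later treatments.

The setting of LTP is $\ell=1$.

**Adjustment Sets.** A set $\mathbf Z$ is an *adjustment set* for $(\mathbf X,Y)$ if $f(y\mid do(\mathbf x))=\int f(y\mid\mathbf x,\mathbf z)f(\mathbf z)\,d\mathbf z$ in every model with DAG $\mathcal D$. It is *minimal* if no proper subset is an adjustment set. A *back-door path* from $X_i$ is a path that begins $X_i\leftarrow$.

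## 3 Lessons from Existing Rules

### 3.1 The Pooling Rule

Suppose $f$ is faithful and $\{W\}\cup\mathbf T<X<Y$. Rule R1 of [2] says that if
$$W\not\perp Y\mid\mathbf T\quad\text{and}\quad W\perp Y\mid\mathbf T\cup\{X\},$$
then $X$ is an ancestor of $Y$ and $\mathbf T$ is an adjustment set for $(X,Y)$. We then say that $\mathbf T$ *passes R1* for $X$.

**Theorem 1 (R1 Combine; [1, Theorem 7]).** *Let $f$ be faithful and $\ell=1$. For each $i$, let $\mathbf T_i$ consist of covariates and of treatments that are not descendants of $X_i$, and suppose it passes R1 for $X_i$ with some $W_i\in\mathbf W$. Let $\mathbf Z_i\subseteq\mathbf T_i$ be a minimal adjustment set for $(X_i,Y)$. Then $\bigcup_i\mathbf Z_i\setminus\mathbf X$ is an adjustment set for $(\mathbf X,Y)$.*

LTP also give independence tests for finding the $\mathbf Z_i$ [1, Lemma 8].

**Example 1 (The Cost of Pooling).** Let $\mathcal D$ have edges $A_i\to X_i\to Y$ and $A_i\to Y$ for each $i$. Then $\{A_i\}$ is an adjustment set for $(X_i,Y)$, but every adjustment set for $(\mathbf X,Y)$ contains all of $A_1,\dots,A_k$.

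Iterated regression does not help. Suppose its innermost regression omits $A_j$, and take a model in which only $A_j,X_j,Y$ are dependent. The formula then returns $E[Y\mid x_j]$ or $E[Y]$, and in general neither is the causal mean.

### 3.2 Two Natural Attempts

One alternative is to choose sets $\mathbf S_i\subseteq\mathbf P_i$ and use the usual *product weights* [7, 9],
$$\prod_{i=1}^k\frac{R_i}{f(x_i\mid\mathbf x_{<i},\mathbf S_i)}.$$
These handle Example 1 with one covariate per score. In general they need many more.

**Example 2 (Limitations of Product Weights).** For $j<k$, let $\mathcal D$ have edges $A_j\to X_j\to B$, $A_j\to B$, and $A_j\to X_k$. Add $B\to X_k\to Y$ and $B\to Y$. The ordering is $\{A_1,\dots,A_{k-1}\}<\mathbf X_{<k}<B<X_k$. Each treatment has an adjustment set with one covariate, namely $\{A_j\}$ for $X_j$ and $\{B\}$ for $X_k$. Yet product weights are valid only if $\mathbf S_k$ contains every $A_j$.

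To see this, suppose $A_j\notin\mathbf S_k$, and let $\mathbf x=(1,\dots,1)$. Let $A_j$ be a fair bit, let the bit $B$ equal $A_j$ with probability $2/3$, and let $Y=B$. Given their parents, let $X_j$ and $X_k$ each equal 1 with probability $(1+A_j)/3$. Let all other variables be independent fair bits.

Put $u(b)=E[1+A_j\mid b]$ and $v(b)=E[(1+A_j)^2\mid b]$, so that $u=(4/3,5/3)$ and $v=(2,3)$. The weighted law of $Y$ is proportional to $v$, $u$, or $u^2/v$ according as neither, one, or both of $A_j\in\mathbf S_j$ and $B\in\mathbf S_k$ hold. So the weighted odds of $Y=1$ are $3/2$, $5/4$, or $25/24$. The true odds are 1.

A second alternative is to refit each score after applying the earlier weights.

**Definition 2 (Chained Weights).** Given $\mathbf S_i\subseteq\mathbf P_i$, set $w_0=1$, $f_0=f$, and
$$\pi_i(\mathbf s_i)=f_{i-1}(x_i\mid\mathbf s_i),\qquad w_i=w_{i-1}\frac{R_i}{\pi_i(\mathbf S_i)},\qquad f_i=w_if.$$
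We say that $\mathbf S_1,\dots,\mathbf S_k$ *chain* if $f_k(y)=f(y\mid do(\mathbf x))$ in every model with DAG $\mathcal D$.

Each step is an ordinary single-treatment adjustment, applied to the weighted units that have followed $\mathbf x$ so far. Theorem 1 suggests that minimal sets should chain. They need not.

**Example 3 (Limitations of Naive Chaining).** Let $\mathcal D$ have edges $X_1\leftarrow F\to X_2$, $X_1\leftarrow B\to A\to Y$, and $X_1\to Y\leftarrow X_2$. Put the treatments in separate stages, after all covariates. Then $\{F,A\}$ is a minimal adjustment set for $(X_1,Y)$, and $\{B,X_1\}$ is one for $(X_2,Y)$. Each has the fewest covariates possible. Take $\mathbf S_1=\{F,A\}$, $\mathbf S_2=\{B\}$, and $\mathbf x=(1,1)$.

Let $F$ and $B$ be independent fair bits, let the bit $A$ equal $B$ with probability $2/3$, and let $Y=A$. Let $X_1=1$ with probability $(1+FB)/3$ and $X_2=1$ with probability $(1+F)/3$.

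Under $f_1$, the pair $(F,A)$ is uniform. The probability of $B=1$ given $(F,A)=(0,0),(0,1),(1,0),(1,1)$ is $\frac13,\frac23,\frac12,\frac45$. Hence
$$f_2(Y=1)=\sum_b f_1(b)\,f_1(A=1\mid b,X_2=1)=\frac{17}{40}\cdot\frac{11}{36}+\frac{23}{40}\cdot\frac{17}{27}=\frac{425}{864}.$$
The true value is $1/2$.

The discrepancies in both examples are continuous in the parameters. They therefore persist in positive faithful models, which are dense [20].

## 4 Chaining Adjustment Sets

In Example 3, both treatments could cut the path through $B\to A$ at either node, and they chose differently. This section shows that chaining succeeds once such disagreement is removed.

### 4.1 Choosing by a Common Ranking

**Definition 3 (Blocking Set).** A set $\mathbf S\subseteq\mathbf P_i$ is a *blocking set* for $X_i$ if $\mathbf S\cup\mathbf K_i$ blocks every back-door path from $X_i$ to $Y$.

With one treatment per stage, this says that $\mathbf S\cup\mathbf X_{<i}$ satisfies the back-door criterion. In general, blocking sets are no harder to obtain than adjustment sets.

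**Lemma 4.** *If $\mathbf Z\subseteq\mathbf P_i\cup\mathbf K_i$ is an adjustment set for $(X_i,Y)$, then $\mathbf Z\setminus\mathbf X$ contains a blocking set for $X_i$. If $\ell=1$ and $\mathbf Z\subseteq\mathbf W$ is an adjustment set for $(\mathbf X,Y)$, then $\mathbf Z$ contains a blocking set for every treatment.*

**Definition 5 (Additive Ranking).** A *ranking* is a strict total order $\prec$ on the subsets of $\mathbf W$ in which every set comes after its proper subsets. It is *additive* if
$$\mathbf S\prec\mathbf T\iff\mathbf S\cup\mathbf E\prec\mathbf T\cup\mathbf E\qquad\text{whenever }\mathbf E\cap(\mathbf S\cup\mathbf T)=\emptyset.$$

This is de Finetti's axiom for comparative probability (see [16]). The main examples are *cost rankings*. Give each covariate a positive cost, compare sets by total cost, and break ties against the set containing the last covariate, in a fixed list, on which the two sets differ. Unit costs minimize the number of covariates. Costs equal to the logarithm of the number of levels minimize the number of strata.

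**Theorem 6 (Chaining).** *Suppose every treatment has a blocking set. Let $\prec$ be an additive ranking, and let $\mathbf S_i$ be the first blocking set for $X_i$. Then $\mathbf S_1,\dots,\mathbf S_k$ chain.*

*In particular, suppose each $(X_i,Y)$ has an adjustment set in $\mathbf P_i\cup\mathbf K_i$ with $m_i$ covariates. Then the joint effect is identified by chained weights whose $i$th score uses at most $m_i$ covariates.*

**Proof Sketch.** See Supp. B for details. The blocking sets of all treatments are vertex cuts in one undirected graph. If two first cuts crossed, they could exchange pieces, and additivity would make one of the new cuts preferable. So each earlier weight lies on one side of each later cut. It therefore preserves the conditional independence on which the later step relies. ∎

No coordination is needed beyond the ranking, since each $\mathbf S_i$ is chosen without reference to the others.

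**Example 4 (Adjustment via Chaining).** In Example 2, Theorem 6 identifies the joint effect with one covariate per score. In Example 3, an additive ranking with $\{A\}\prec\{B\}$ gives $\mathbf S_1=\{F,A\}$ and $\mathbf S_2=\{A\}$ or $\{F\}$. One with $\{B\}\prec\{A\}$ gives $\mathbf S_1=\{F,B\}$ and $\mathbf S_2=\{B\}$ or $\{F\}$. The failing pair never arises.

Additivity is also necessary, provided there are covariates to spare.

**Theorem 7 (Necessity of Additivity).** *Let $\prec$ be a ranking, and let $\mathbf U\subset\mathbf W$ satisfy $\mathbf U\prec\mathbf W\setminus\mathbf U$. Suppose additivity fails for some $\mathbf S,\mathbf T,\mathbf E\subseteq\mathbf U$. Then there is a DAG with two treatments, two stages, and no latent variables whose first blocking sets do not chain.*

For instance, take an infinite supply of covariate names, and order its finite subsets by size with any fixed rule for ties. By Theorems 6 and 7, *the first blocking sets chain in every DAG if and only if the order is additive.*

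### 4.2 Pre-Treatment Covariates

In the setting of LTP, refitting can be avoided if we only want to control the largest set. The resulting bound is optimal in every DAG.

**Theorem 8 (Narrowest Factorization).** *Let $\ell=1$, and suppose $\mathbf W$ contains an adjustment set for $(\mathbf X,Y)$. Let $\mathbf S_1,\dots,\mathbf S_k$ be as in Theorem 6.*

*(i) There are $\mathbf T_1,\dots,\mathbf T_k\in\{\mathbf S_1,\dots,\mathbf S_k\}$ whose union $\mathbf Z$ is an adjustment set for $(\mathbf X,Y)$ and satisfies*
$$f(\mathbf x\mid\mathbf z)=\prod_{i=1}^k f(x_i\mid\mathbf x_{<i},\mathbf t_i)\quad\text{for all }\mathbf x.\tag{1}$$

*(ii) Let $f$ be faithful. Suppose any adjustment set $\mathbf Z\subseteq\mathbf W$ for $(\mathbf X,Y)$ and any subsets $\mathbf T_i\subseteq\mathbf Z$ satisfy (1). Then for each $i$ there is a $j$ with $\mathbf S_i\preceq\mathbf T_j$.*

With unit costs, the smallest possible value of $\max_i|\mathbf T_i|$, over all pre-treatment adjustment sets and all factorizations (1), is therefore $\max_i|\mathbf S_i|$.

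### 4.3 A Data-Driven Rule

We now find sets that chain from the same information that R1 Combine uses. Let $\mathbf N_i$ be the treatments in $\mathbf K_i$ that are not descendants of $X_i$. As in Theorem 1, we take these as known. With one treatment per stage, $\mathbf N_i=\mathbf X_{<i}$.

**Theorem 9 (R1 Chain).** *Let $f$ be faithful. For each $i$, suppose $\mathbf T_i\subseteq\mathbf P_i\cup\mathbf N_i$ passes R1 for $X_i$, and let $\mathbf Z_i\subseteq\mathbf T_i$ be a minimal adjustment set for $(X_i,Y)$. Put $\mathbf U=\bigcup_i\mathbf Z_i\setminus\mathbf X$. Form an undirected graph $\widehat{\mathcal H}$ on $\mathbf U\cup\mathbf X\cup\{Y\}$ by joining*

*(i) $V,V'\in\mathbf U\cup\{Y\}$ when $V\not\perp V'\mid(\mathbf U\cup\mathbf X\cup\{Y\})\setminus\{V,V'\}$, and*

*(ii) $X_i$ and $V\in\mathbf U\cap\mathbf P_i$ when $X_i\not\perp V\mid\big((\mathbf U\cap\mathbf P_i)\setminus\{V\}\big)\cup\mathbf N_i$.*

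*Under an additive ranking, let $\mathbf S_i$ be the first subset of $\mathbf U\cap\mathbf P_i$ that separates $X_i$ from $\mathbf L_i\cup\{Y\}$ in $\widehat{\mathcal H}$. Then $\mathbf S_i\preceq\mathbf Z_i\setminus\mathbf X$ for all $i$, and $\mathbf S_1,\dots,\mathbf S_k$ chain.*

**Proof Sketch.** See Supp. C for details. Minimality makes every pooled covariate an ancestor of $Y$. The tests then recover the relevant separations of the graph used for Theorem 6. ∎

The rule takes at most $\binom{|\mathbf U|+1}{2}+k|\mathbf U|$ tests beyond those that produced the $\mathbf Z_i$. For a cost ranking, each $\mathbf S_i$ comes from one minimum vertex cut computation.

## 5 Estimation

Let $Y\in[0,1]$ and $\theta=E[Y\mid do(\mathbf x)]$, and suppose we have $n\ge 2k+1$ independent observations.

**Theorem 10 (Single-Treatment Rate).** *Suppose $\mathbf S_1,\dots,\mathbf S_k$ chain, each $\mathbf S_i$ takes at most $d$ values, and $f(x_i\mid\mathrm{pa}(x_i))\ge\eta>0$ for all $i$. There is an estimator, requiring only these sets and $\eta$, with*
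$$E(\hat\theta-\theta)^2\le C\left(\frac{d^2}{n^2}+\frac1n\right),$$
*where $C$ depends only on $k$ and $\eta$.*

For comparison, consider one binary treatment with propensity in $[\eta,1-\eta]$, where $\eta<1/2$, a binary outcome, and one covariate with at most $d$ values. Zeng et al. [18, Theorem 2] show that for $d\lesssim n\log n$, the minimax mean squared error is at least of order
$$\frac{d^2}{(n\log n)^2}+\frac1n.$$
Their model embeds in Example 1 by making the other treatments independent coin flips. So Theorem 10 is optimal up to a factor $\log^2 n$.

The same bound measures what pooling discards. Suppose we know only that $k$ covariates with $d$ values each form an adjustment set. Then $X_1$ may depend on all $d^k$ strata, and no estimator is uniformly consistent once $d^k\gtrsim n\log n$. With three treatments and $d=\sqrt n$, knowing that the union is valid does not permit uniform consistency. Knowing the individual sets permits estimation at rate $n^{-1/2}$.

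## 6 Discussion

R1 Combine shows that minimal adjustment sets can be pooled. We have shown that cheapest sets can be chained, so a joint effect never needs more covariates at once than the individual effects do.

The results have three limitations. First, we need a causal ordering of the treatments, and each treatment's covariates must precede it in a common ordering. We make no claim when two treatments each adjust for a descendant of the other.

Second, Theorem 9 assumes correct test results and still begins with the search for sets that pass R1. Its sets are cheapest within the pool $\mathbf U$, which need not make them cheapest within $\mathbf W$.

Third, Theorem 10 concerns rates for fixed $k$. Its constant grows with $k$, since only a fraction $\eta^k$ of the units may follow $\mathbf x$. Cheapest sets also need not minimize asymptotic variance.

---

# Supplement to: Chained Adjustment for Multiple Treatments

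## A Further Preliminaries

### A.1 Graphs

**Moral Graphs.** The *moral graph* of a DAG makes each *family*, meaning a node together with its parents, into a clique. We write $\partial\mathbf C$ for the nodes outside $\mathbf C$ that have a neighbor in $\mathbf C$. We use three published results.

- *Moralization* [17]: $\mathbf Z$ d-separates $\mathbf A$ and $\mathbf B$ if and only if it separates them in the moral graph on the ancestors of $\mathbf A\cup\mathbf B\cup\mathbf Z$.
- *Back-door criterion* [3]: a set that contains no descendant of $X_i$ and blocks all back-door paths from $X_i$ to $Y$ is an adjustment set for $(X_i,Y)$.
- *Adjustment criterion* [4, 5]: an adjustment set contains no node of a proper causal path, and it blocks every proper non-causal path. Here a path to $Y$ is *proper* if only its first node is among the treatments under consideration.

**The Common Graph.** Let $\mathbf V^*$ be the ancestors of $Y$ in $\mathcal D$. Let $\mathcal G$ be $\mathcal D$ without the edges out of $\mathbf X$, and let $\mathcal D_i$ be $\mathcal D$ without the edges out of $X_i$. Then $\mathbf V^*$ is also the set of ancestors of $\mathbf X\cup\{Y\}$ in $\mathcal G$, and of $\{X_i,Y\}$ in $\mathcal D_i$. Let $\mathcal H\subseteq\mathcal H_i$ be the moral graphs of $\mathcal G$ and $\mathcal D_i$ restricted to $\mathbf V^*$.

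Treatments have no children in $\mathcal G$, so the neighbors of a treatment in $\mathcal H$ form a clique. This gives the first of two facts.

**(F1)** Any treatment that is an inner node of a path in $\mathcal H$ can be skipped. The same holds in the moral graph of any ancestral subgraph of $\mathcal G$.

Call a node *$i$-late* if it is a descendant in $\mathcal D$ of $\mathbf L_i\cup(\mathbf W\setminus\mathbf P_i)$. The second fact follows from the causal ordering, by cutting a directed path to $Y$ at its first node in $\mathbf X\cup\{Y\}$.

**(F2)** No node of $\mathbf P_i\cup\mathbf K_i\cup\{X_i\}$ is $i$-late. Every $i$-late node of $\mathbf V^*$ is joined to $\mathbf L_i\cup\{Y\}$ by a path of $i$-late nodes in $\mathcal H$.

### A.2 Densities

Let $q$ be the product of the factors of $f$, with every treatment that appears *as a parent* replaced by its value in $\mathbf x$ (cf. [15]). Then $q$ factorizes according to $\mathcal G$. Summing out the treatments gives $q(y)=f(y\mid do(\mathbf x))$.

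A unit's *stopped record* is its value of $(\mathbf P_i,X_1,\dots,X_i)$, where $i$ is the first index with $X_i\ne x_i$. If there is no such index, it is the value of $(\mathbf W,\mathbf X,Y)$.

**Lemma 11 (Stopped Records).** *The marginals of $f$ and $q$ on $(\mathbf P_i,X_1,\dots,X_i)$ agree where $\mathbf X_{<i}=\mathbf x_{<i}$, and $f=q$ where $\mathbf X=\mathbf x$. Hence the stopped record has the same law under both densities. Definition 2 gives the same scores and the same final density for both.*

**Proof.** On the ancestors in $\mathcal D$ of $\mathbf P_i\cup\{X_1,\dots,X_i\}$, each marginal is the product of the corresponding factors. By the ordering, only treatments in $\mathbf X_{<i}$ appear as parents in these factors. This proves the first claim, and the second holds by definition. The rest follows by induction, since $w_{i-1}$ is a function of $(\mathbf P_i,\mathbf X_{<i})$ that vanishes unless $\mathbf X_{<i}=\mathbf x_{<i}$. ∎

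Write $q_i=w_iq$. Since $w_{i-1}$ does not involve $X_i$, the probability under $q_{i-1}$ of $R_i=1$ given all other nodes is a value of $f(x_i\mid\mathrm{pa}(x_i))$. So $\pi_i$ is an average of such values. In particular, $\pi_i>0$ and each $q_i$ is a probability density.

## B Proofs for Section 4.1: Choosing by a Common Ranking

### B.1 Main Results

**Proof of Lemma 4.** An adjustment set for $(X_i,Y)$ blocks all back-door paths. By Lemma 12(a), $\mathbf Z\cap\mathbf V^*$ separates $X_i$ from $Y$ in $\mathcal H_i$. So does its superset $(\mathbf Z\cap\mathbf V^*)\cup\mathbf K_i$. By Lemma 12(a) again, $(\mathbf Z\cap\mathbf V^*)\setminus\mathbf X$ is a blocking set.

For the second claim, consider a path from $\mathbf X$ to $Y$ in $\mathcal G$ that is open given $\mathbf Z$. No inner node is a treatment, since it would be a collider with no descendant in $\mathbf Z$. The path is thus proper, non-causal, and open in $\mathcal D$, which is impossible. So $\mathbf Z$ d-separates $\mathbf X$ from $Y$ in $\mathcal G$. By moralization, $\mathbf Z\cap\mathbf V^*$ separates them in $\mathcal H$, and Lemma 12(b) applies. ∎

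**Proof of Theorem 6.** By Lemma 12(a), $\mathbf S_i\cap\mathbf V^*$ is a blocking set. Since $\mathbf S_i$ is first, $\mathbf S_i\subseteq\mathbf V^*$. Define
$$\mathbf C_i=\text{the component of }X_i\text{ in }\mathcal H-\mathbf S_i,\qquad\mathbf O_i=\mathbf V^*\setminus(\mathbf C_i\cup\mathbf S_i).$$
No edge joins $\mathbf C_i$ to $\mathbf O_i$, and $\mathbf L_i\cup\{Y\}\subseteq\mathbf O_i$ by Lemma 12(b).

The marginal of $q$ on $\mathbf V^*$ is a product of functions on cliques of $\mathcal H$. Each of these is a function of $(\mathbf C_i,\mathbf S_i)$ or of $(\mathbf S_i,\mathbf O_i)$. By Lemma 13, the same holds for each factor $R_j/\pi_j(\mathbf S_j)$ with $j<i$. Hence $\mathbf C_i\perp\mathbf O_i\mid\mathbf S_i$ under $q_{i-1}$, and
$$q_i(\mathbf s_i,\mathbf o_i)=q_{i-1}(\mathbf s_i,\mathbf o_i)\,\frac{q_{i-1}(x_i\mid\mathbf s_i,\mathbf o_i)}{q_{i-1}(x_i\mid\mathbf s_i)}=q_{i-1}(\mathbf s_i,\mathbf o_i).$$
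Since $Y\in\mathbf O_i$, no step changes the law of $Y$. By Lemma 11,
$$f_k(y)=q_k(y)=q(y)=f(y\mid do(\mathbf x)).$$
The final claim of the theorem follows from Lemma 4 with unit costs. ∎

**Proof of Theorem 7.** We write unions by juxtaposition. Since adding $\mathbf E$ reverses the order of $\mathbf S$ and $\mathbf T$, neither contains the other. Put $\mathbf M=\mathbf S\cap\mathbf T$ and $\mathbf F=\mathbf W\setminus\mathbf U\neq\emptyset$. Name the two nonempty sets $\mathbf S\setminus\mathbf T$ and $\mathbf T\setminus\mathbf S$ as $\mathbf A$ and $\mathbf B$, in the order that makes
$$\mathbf{MFA}\prec\mathbf{MFB}.$$
For one choice of $\mathbf E'\in\{\emptyset,\mathbf E\}$, we have $\mathbf{ME'B}\prec\mathbf{ME'A}$. We also have $\mathbf{ME'B}\preceq\mathbf U\prec\mathbf F\preceq\mathbf{ME'F}$.

Define $\mathcal D$ by the parent sets
$$\mathrm{Pa}(X_1)=\mathbf{MFB},\qquad\mathrm{Pa}(X_2)=\mathbf{ME'F},\qquad\mathrm{Pa}(Y)=\mathbf{ME'A}\cup\{X_1,X_2\},$$
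and $\mathrm{Pa}(A)=\mathbf B$ for each $A\in\mathbf A$. No other node has parents. Put $X_1$ and $X_2$ in separate stages, after all covariates.

We apply Lemma 12(b). A set separates $X_1$ from $\{X_2,Y\}$ in $\mathcal H$ exactly when it contains $\mathbf{MF}$ and one of $\mathbf A,\mathbf B$. The last requirement comes from the paths $X_1-B-A-Y$. A set separates $X_2$ from $Y$ exactly when it contains $\mathbf{ME'}$ and one of $\mathbf F,\mathbf B,\mathbf A$. Here the last requirement comes from the paths $X_2-F-B-A-Y$. Thus $\mathbf S_1=\mathbf{MFA}$ and $\mathbf S_2=\mathbf{ME'B}$.

Pick one node from each of $\mathbf F,\mathbf B,\mathbf A$. Give these nodes and $X_1,X_2,Y$ the distribution of Example 3, and make all other covariates independent fair bits. The scores are those of Example 3, so the sets do not chain. ∎

### B.2 Supporting Results

**Lemma 12 (Blocking Sets as Separators).**

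*(a) If $\mathbf Z$ blocks all back-door paths from $X_i$ to $Y$, then $\mathbf Z\cap\mathbf V^*$ separates $X_i$ from $Y$ in $\mathcal H_i$. For $\mathbf Z\subseteq\mathbf V^*$, the converse holds.*

*(b) A set $\mathbf S\subseteq\mathbf P_i\cap\mathbf V^*$ is a blocking set for $X_i$ if and only if it separates $X_i$ from $\mathbf L_i\cup\{Y\}$ in $\mathcal H$.*

**Proof.** (a) An open path from $X_i$ to $Y$ in $\mathcal D_i$ is an open back-door path in $\mathcal D$. So $\mathbf Z$ d-separates $X_i$ from $Y$ in $\mathcal D_i$, and it separates them in a moral graph containing $\mathcal H_i$. Conversely, a back-door path that is open given $\mathbf Z\subseteq\mathbf V^*$ lies in $\mathcal D_i$ and has all its nodes in $\mathbf V^*$. Deleting its colliders gives a path in $\mathcal H_i$ that avoids $\mathbf Z$.

(b) By (a), $\mathbf S$ is a blocking set exactly when $\mathbf S\cup\mathbf K_i$ separates $X_i$ from $Y$ in $\mathcal H_i$.

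Suppose $\mathcal H$ has a path from $X_i$ to $\mathbf L_i\cup\{Y\}$ that avoids $\mathbf S$. By (F1), we may assume it avoids $\mathbf K_i$. If it ends in $\mathbf L_i$, extend it by a directed path to $Y$, whose nodes are all $i$-late. This connects $X_i$ to $Y$ in $\mathcal H_i-(\mathbf S\cup\mathbf K_i)$.

Conversely, take a path from $X_i$ to $Y$ in $\mathcal H_i-(\mathbf S\cup\mathbf K_i)$, and cut it at its first node in $\mathbf L_i\cup\{Y\}$. No inner node is a treatment. So all its edges are in $\mathcal H$, except possibly a last edge $V-X_l$ with $X_l\in\mathbf L_i$. Here $V\ne X_i$, since $X_l$ is not a parent of $X_i$. If this edge is not in $\mathcal H$, then $V$ is a child of $X_l$, or a parent of such a child in $\mathbf V^*$. That child is $i$-late. By (F2), we can continue from $V$ to $\mathbf L_i\cup\{Y\}$ in $\mathcal H-\mathbf S$. ∎

**Lemma 13 (Uncrossing).** *Let $\mathbf S_i,\mathbf C_i,\mathbf O_i$ be as in the proof of Theorem 6. For $j<i$, one of the following holds:*

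1. *$\mathbf C_j\subseteq\mathbf C_i$ and $\mathbf S_j\subseteq\mathbf C_i\cup\mathbf S_i$;*
2. *$\mathbf C_i\subseteq\mathbf C_j$ and $X_j\notin\mathbf C_i$;*
3. *$\mathbf C_j\subseteq\mathbf O_i$ and $\mathbf C_i\subseteq\mathbf O_j$.*

*Hence $\mathbf S_j\cup\{X_j\}$ is contained in $\mathbf C_i\cup\mathbf S_i$ or in $\mathbf S_i\cup\mathbf O_i$.*

**Proof.** Put $\mathbf M=\mathbf S_i\cap\mathbf S_j$. Split the rest of each cut into an inner and an outer part:
$$\mathbf I_j=\mathbf S_j\cap\mathbf C_i,\quad\mathbf E_j=\mathbf S_j\cap\mathbf O_i,\qquad\mathbf I_i=\mathbf S_i\cap\mathbf C_j,\quad\mathbf E_i=\mathbf S_i\cap\mathbf O_j.$$
These five sets are pairwise disjoint, with $\mathbf S_j=\mathbf M\mathbf I_j\mathbf E_j$ and $\mathbf S_i=\mathbf M\mathbf I_i\mathbf E_i$.

All five lie in $\mathbf P_i$. By (F2), $\mathbf C_j$ contains no $j$-late node, so also $\mathbf I_i\subseteq\mathbf P_j$. Note too that $\mathbf L_i\subseteq\mathbf L_j$. We use Lemma 12(b) in the following form: if $\mathbf C$ contains $X_i$ and misses $\mathbf L_i\cup\{Y\}$, then any subset of $\mathbf P_i\cap\mathbf V^*$ containing $\partial\mathbf C$ is a blocking set for $X_i$.

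**CASE 1: $X_j\in\mathbf C_i$.** We have
$$\partial(\mathbf C_j\cap\mathbf C_i)\subseteq\mathbf M\mathbf I_j\mathbf I_i,\qquad\partial(\mathbf C_j\cup\mathbf C_i)\subseteq\mathbf M\mathbf E_j\mathbf E_i.$$
The right-hand sides are therefore blocking sets for $X_j$ and $X_i$, respectively. Since $\mathbf S_j$ and $\mathbf S_i$ are first,
$$\mathbf M\mathbf I_j\mathbf E_j\preceq\mathbf M\mathbf I_j\mathbf I_i\quad\text{and}\quad\mathbf M\mathbf I_i\mathbf E_i\preceq\mathbf M\mathbf E_j\mathbf E_i.$$
Additivity gives $\mathbf E_j\preceq\mathbf I_i\preceq\mathbf E_j$. These sets are thus equal and disjoint, so both are empty. As $\mathbf C_j$ is connected, meets $\mathbf C_i$, and misses $\mathbf S_i$, statement 1 follows.

**CASE 2: $X_j\notin\mathbf C_i$ and $X_i\in\mathbf C_j$.** Then $X_i\notin\mathbf L_j$, so the two treatments share a stage. Hence $\mathbf P_i=\mathbf P_j$ and $\mathbf L_i=\mathbf L_j$. Case 1 applies with $i$ and $j$ exchanged and gives statement 2.

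**CASE 3: $X_j\notin\mathbf C_i$ and $X_i\notin\mathbf C_j$.** The cuts contain no treatments, so $X_j\in\mathbf C_j\cap\mathbf O_i$ and $X_i\in\mathbf C_i\cap\mathbf O_j$. We have
$$\partial(\mathbf C_j\cap\mathbf O_i)\subseteq\mathbf M\mathbf E_j\mathbf I_i,\qquad\partial(\mathbf C_i\cap\mathbf O_j)\subseteq\mathbf M\mathbf E_i\mathbf I_j.$$
The right-hand sides are again blocking sets for $X_j$ and $X_i$. Additivity gives $\mathbf I_j\preceq\mathbf I_i\preceq\mathbf I_j$, so both sets are empty. Statement 3 follows because $\mathbf C_i$ and $\mathbf C_j$ are connected. ∎

## C Proofs for Sections 4.2 and 4.3: Factorization and R1 Chain

### C.1 Main Results

**Proof of Theorem 8.** Blocking sets exist by Lemma 4.

(i) By Lemma 13, any two of $\mathbf C_1,\dots,\mathbf C_k$ are nested or satisfy statement 3. Let $\mathbf C_{a(i)}$ be the largest of them that contains $X_i$, and put $\mathbf T_i=\mathbf S_{a(i)}$. Two of these maximal components are equal or satisfy statement 3. Equal components have equal cuts, by statement 1 and the fact that a first cut equals the boundary of its component. So $\mathbf Z=\bigcup_i\mathbf T_i$ misses every $\mathbf C_{a(i)}$.

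Under $q$, the set $\mathbf C_{a(i)}$ is independent of $\mathbf O_{a(i)}$ given $\mathbf T_i$. Hence $q(x_i\mid\mathbf x_{<i},\mathbf z)$ and $q(x_i\mid\mathbf x_{<i},\mathbf t_i)$ are equal: both reduce to conditioning on $\mathbf t_i$ and the earlier treatments in $\mathbf C_{a(i)}$. By Lemma 11, the same equality holds for $f$. The sets do not depend on $\mathbf x$, so (1) follows.

Finally, $\mathbf Z$ separates $\mathbf X$ from $Y$ in $\mathcal H$. So $f(y\mid\mathbf x,\mathbf z)=q(y\mid\mathbf x,\mathbf z)=q(y\mid\mathbf z)$. Since $f(\mathbf z)=q(\mathbf z)$, adjustment for $\mathbf Z$ returns $q(y)$.

(ii) Let $\mathcal H'\supseteq\mathcal H$ be as in Lemma 14. By the proof of Lemma 4, $\mathbf Z$ separates $\mathbf X$ from $Y$ in $\mathcal H'$. Let $\Gamma$ be the component of $X_i$ in $\mathcal H'-\mathbf Z$, and let $X_j$ be the last treatment in $\Gamma$.

Apply Lemma 14 with $\mathbf Q=\mathbf Z\cup\{X_1,\dots,X_j\}$. By faithfulness, $X_j$ depends on each $V\in\partial\Gamma$ given the rest of $\mathbf Q$. But summing (1) over later treatments gives $X_j\perp\mathbf Z\setminus\mathbf T_j\mid\mathbf T_j\cup\mathbf X_{<j}$. So $\partial\Gamma\subseteq\mathbf T_j$. The set $\partial\Gamma\cap\mathbf V^*$ separates $X_i$ from $Y$ in $\mathcal H$, and hence $\mathbf S_i\preceq\mathbf T_j$. ∎

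**Proof of Theorem 9.** By Lemma 12(a), $\mathbf Z_i\cap\mathbf V^*$ blocks all back-door paths from $X_i$ to $Y$. It contains no descendant of $X_i$, since such a node would lie on a causal path to $Y$. It is therefore an adjustment set, and by minimality it equals $\mathbf Z_i$. Hence $\mathbf U\subseteq\mathbf V^*$. By the proof of Lemma 4, $\mathbf Z_i\setminus\mathbf X$ is a blocking set, so its superset $\mathbf U\cap\mathbf P_i$ separates $X_i$ from $\mathbf L_i\cup\{Y\}$ in $\mathcal H$.

Call a path in $\mathcal H$ *hidden* if it has no inner node in $\mathbf U\cup\mathbf X\cup\{Y\}$.

*Edges of type (i).* The moral graph of $\mathcal D$ on $\mathbf V^*$ agrees with $\mathcal H$ on the non-treatment nodes. By moralization and faithfulness, test (i) joins exactly the pairs connected by a hidden path.

*Edges of type (ii).* Let $\Gamma$ be the component of $X_i$ in $\mathcal H-\mathbf U$. The component of $X_i$ in $\mathcal H-(\mathbf U\cap\mathbf P_i)$ contains neither $Y$ nor, by (F2), any $i$-late node. So $\Gamma$ misses $\mathbf L_i\cup\{Y\}$, and $\partial\Gamma\subseteq\mathbf U\cap\mathbf P_i$. By (F1), $\partial\Gamma$ consists of the nodes of $\mathbf U$ joined to $X_i$ by a hidden path.

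No treatment $X_l\ne X_i$ in $\Gamma$ is a descendant of $X_i$. Otherwise, a hidden path from $X_i$ to $X_l$ followed by a directed path to $Y$ would connect $X_i$ to $Y$ in $\mathcal H_i-\mathbf Z_i$, contrary to Lemma 12(a). So Lemma 14 applies with $\mathbf Z=\mathbf U$ and
$$\mathbf Q=(\mathbf U\cap\mathbf P_i)\cup\mathbf N_i\cup\{X_i\}.$$
It shows that test (ii) joins $X_i$ to all of $\partial\Gamma$.

Conversely, suppose test (ii) joins $X_i$ to $V$. The moral graph on the ancestors of $\mathbf Q$ then has a path from $X_i$ to $V$ with no inner node in $\mathbf Q$. These ancestors include no child of $X_i$ and no node of $(\mathbf U\cup\mathbf X\cup\{Y\})\setminus\mathbf Q$. So this is a hidden path in $\mathcal H$.

*Separation.* Let $\mathbf S\subseteq\mathbf U\cap\mathbf P_i$. Any path in $\widehat{\mathcal H}-\mathbf S$ expands to a walk in $\mathcal H-\mathbf S$. In the other direction, take a shortest path from $X_i$ to $\mathbf L_i\cup\{Y\}$ in $\mathcal H-\mathbf S$. It has no inner treatment, and it must meet $\mathbf U$. Splitting it at its nodes in $\mathbf U$ gives hidden paths, each of which is an edge of $\widehat{\mathcal H}$.

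So the two graphs have the same separators within $\mathbf U\cap\mathbf P_i$. By Lemma 12(b), $\mathbf S_i$ is the first blocking set contained in $\mathbf U$, and thus $\mathbf S_i\preceq\mathbf Z_i\setminus\mathbf X$. Now apply Theorem 6, treating the covariates outside $\mathbf U$ as latent. ∎

### C.2 Supporting Results

**Lemma 14 (Detecting a Boundary).** *Let $\mathbf Z\subseteq\mathbf W$, and let $\mathcal H'$ be the moral graph on the ancestors of $\mathbf X\cup\mathbf Z\cup\{Y\}$ in $\mathcal G$. Let $\Gamma$ be a component of $\mathcal H'-\mathbf Z$ that contains $X_j$ but not $Y$. Suppose*
$$\partial\Gamma\cup(\mathbf X\cap\Gamma)\subseteq\mathbf Q\subseteq\mathbf Z\cup\mathbf X.$$
*Then $X_j$ is d-connected in $\mathcal D$ to each $V\in\partial\Gamma$ given $\mathbf Q\setminus\{X_j,V\}$.*

**Proof.** Every node of $\Gamma$ has a directed path in $\mathcal G$ to $\mathbf X\cup\mathbf Z\cup\{Y\}$. This path either meets $\partial\Gamma$ or ends at a treatment in $\Gamma$. So all nodes of $\Gamma\cup\partial\Gamma$ are ancestors of $\mathbf Q$.

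An edge of $\mathcal H'$ with an endpoint in $\Gamma$ comes from the family of a node in $\Gamma\cup\partial\Gamma$. It is therefore an edge of the moral graph on the ancestors of $\mathbf Q$ in $\mathcal D$. By (F1), $\mathcal H'$ has a path from $X_j$ to $V$ whose inner nodes lie in $\Gamma\setminus\mathbf X$. These nodes are outside $\mathbf Q$, so moralization gives the claim. ∎

## D Proof for Section 5: Estimation

**Proof of Theorem 10.** We use an orthogonal estimating function with sample splitting, as in [19]. The estimator below depends only on stopped records. By Lemma 11, we may therefore suppose the data are drawn from $q$. All expectations and norms $\|\cdot\|=\|\cdot\|_{L^2(q)}$ refer to $q$, and $C$ denotes constants depending only on $k$ and $\eta$.

**The estimating function.** Put $r_i=1/\pi_i\in[1,1/\eta]$. Under $q$, the treatments are independent given the other nodes. Since $w_i\ge R_1\cdots R_i$, we get
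$$E[w_{i-1}R_i\mid\mathbf S_i]\ge\eta^k\quad\text{and}\quad E[w_i\mid\mathbf S_i]\ge\eta^k.\tag{2}$$
Set $h_k=Y$, and for $i=k,\dots,1$ define
$$b_i(\mathbf S_i)=\frac{E[w_ih_i\mid\mathbf S_i]}{E[w_i\mid\mathbf S_i]},\qquad h_{i-1}=b_i+R_ir_i(h_i-b_i).$$
The recursion bounds all of $r_i,b_i,h_i$ by a known constant $B=B(k,\eta)$. For any values of the $r_j$ and $b_j$, and for every $i$,
$$h_0=\sum_{j\le i}(w_{j-1}-w_j)b_j+w_ih_i.\tag{3}$$
At the true functions, $E[w_{j-1}-w_j\mid\mathbf S_j]=0$. So $Eh_0=E[w_kY]=\theta$.

Regard $h_0$ as a polynomial in the $2k$ values $r_i,b_i$. By (3), its partial derivatives are
$$\frac{\partial h_0}{\partial b_i}=w_{i-1}-w_i,\qquad\frac{\partial h_0}{\partial r_i}=w_{i-1}R_i(h_i-b_i).$$
At the true functions, both have mean zero given $\mathbf S_i$. Let $\hat r_i,\hat b_i$ be any functions of $\mathbf S_i$ bounded by $B$, and let $\hat h_0$ be computed from them. Taylor's theorem gives
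$$|E\hat h_0-\theta|\le C\sum_i\big(\|\hat r_i-r_i\|^2+\|\hat b_i-b_i\|^2\big).\tag{4}$$

**The estimator.** Split the sample into $2k+1$ parts of size $N=\lfloor n/(2k+1)\rfloor$. Estimate $r_1,\dots,r_k,b_k,\dots,b_1$ in this order, each from its own part.

Each of these functions has the form $\phi=E[u\mid\mathbf S_i]/E[v\mid\mathbf S_i]$. Here $(u,v)=(w_{i-1},w_{i-1}R_i)$ for $r_i$, and $(u,v)=(w_ih_i,w_i)$ for $b_i$. Form $\hat u,\hat v$ from the earlier estimates. In each stratum $\mathbf s$, let $\hat\phi(\mathbf s)$ be the ratio of the sample sums of $\hat u$ and $\hat v$, truncated to $[-B,B]$. Set it to 0 if the denominator vanishes.

Let $\hat\theta$ be the mean of $\hat h_0$ over the last part. Every use of $\mathbf S_i$ carries the factor $R_1\cdots R_{i-1}$, and every use of $Y$ carries $R_1\cdots R_k$. So only stopped records are used.

**Error of each fitted function.** Condition on the earlier parts, and let $\mathbb P_N$ be the average over the current part. Put
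$$\Delta_u(\mathbf s)=\frac{\mathbb P_N[\hat u\,\mathbb 1(\mathbf S_i=\mathbf s)]}{q(\mathbf s)}-E[u\mid\mathbf s],$$
and define $\Delta_v$ likewise. Then
$$|\hat\phi-\phi|\le C(|\Delta_u|+|\Delta_v|).$$
When $|\Delta_v|\le\eta^k/2$, this follows from (2). Otherwise it follows from $|\hat\phi-\phi|\le2B$.

Strata with $q(\mathbf s)<1/N$ contribute at most $4B^2d/N$ to $\|\hat\phi-\phi\|^2$. For the other strata, write
$$\Delta_u(\mathbf s)=\frac{\xi(\mathbf s)}{q(\mathbf s)}+E[\hat u-u\mid\mathbf s],$$
where $\xi(\mathbf s)$ is a centered average of $N$ bounded independent terms, each with variance at most $Cq(\mathbf s)$. Then
$$E\,\xi(\mathbf s)^4\le C\left(\frac{q(\mathbf s)^2}{N^2}+\frac{q(\mathbf s)}{N^3}\right)\le C\,\frac{q(\mathbf s)^2}{N^2}.$$
By Minkowski's inequality, $\sum_{\mathbf s}\xi(\mathbf s)^2/q(\mathbf s)$ has root mean square at most $Cd/N$. By Jensen's inequality,
$$\sum_{\mathbf s}q(\mathbf s)\,E[\hat u-u\mid\mathbf s]^2\le\|\hat u-u\|^2.$$
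The right side is at most $C$ times the sum of the earlier squared errors, since $u$ is a polynomial in bounded quantities. The same bounds hold for $v$. Induction over the $2k$ functions gives
$$E\|\hat\phi-\phi\|^4\le C\,d^2/N^2.$$

**Conclusion.** Given the first $2k$ parts, $\hat\theta$ has variance at most $C/N$, and its bias is bounded by (4). Hence $E(\hat\theta-\theta)^2\le C(d^2/N^2+1/N)$. Since $N\ge n/(4k+2)$, the theorem follows. ∎
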